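# When Relevant Reasoners Become Omniscient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedlár and Vigiani associate with each relevant modal logic $\mathsf L$, built from a list of seventeen principles, a classical epistemic logic $\mathsf{CL}$ whose agent is meant to reason in $\mathsf L$. We determine for which $\mathsf L$ this avoids logical omniscience. The agent is omniscient exactly when $\mathsf L$ has double negation, contraposition, permutation, necessitation, the axioms K, T and 5, and one of four principles yielding excluded middle. The epistemic fragment of $\mathsf{CL}$ is then classical $\mathsf{S5}$. This happens, in particular, for the S5 extension of $\mathsf R$. For systems that have double negation, and have contraposition if they have permutation, we also determine, with the exception of one logic, which propositional formulas are interchangeable in all epistemic contexts.

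## 1 Introduction

An agent is *logically omniscient* if her beliefs are closed under classical consequence. A well-known remedy, going back to Levesque [6], keeps the world classical and lets the agent reason in a weaker logic. Sedlár and Vigiani [11] carry this out for a large family of relevant modal logics. For each $\mathsf L$ in the family they axiomatize a logic $\mathsf{CL}$ that contains classical propositional logic and in which belief is closed under the implications provable in $\mathsf L$. The framework has since been extended with implicit belief [12] and with neighbourhood semantics [13].

The construction guarantees that the agent reasons *at least* in $\mathsf L$. To avoid omniscience one needs an upper bound as well. It is noted in [11] that $\mathsf{CL}$ does not in general admit the rules of normal modal logic. To our knowledge, it has not been asked for which $\mathsf L$ this is so, or which logic the agent actually follows.

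In this paper we show that the classical world can change the agent's logic completely. Let $\mathsf L$ be the relevant logic $\mathsf R$ with the usual postulates of S5. Then $\mathsf{CL}$ proves $\Box(p\to(q\to p))$, and its epistemic fragment is exactly classical $\mathsf{S5}$. Our first main result, Theorem 6.1, gives a necessary and sufficient condition for omniscience that covers all the systems of [11].

Our second main result, Theorem 6.2, concerns the *standard* systems: those that have double negation, and have contraposition if they have permutation. Call two propositional formulas *synonymous* if they are interchangeable in all epistemic contexts. There are three outcomes.

1. If $\mathsf L$ lacks one of permutation, K, T and 5, or lacks both necessitation and mingle, then synonymy is equivalence in the propositional base of $\mathsf L$, as intended.
2. If $\mathsf L$ has those four principles and necessitation, then synonymy is equivalence in the base *plus weakening*.
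3. If $\mathsf L$ has those four principles, lacks necessitation and has base $\mathsf{RM}$, then synonymy is equivalence in the three-valued logic $\mathsf{RM3}$.

One standard logic, based on contraction-free mingle, is not covered by this list. For it we prove only that the agent is not omniscient.

The closest earlier work concerns relevant versions of S5. Standefer [15] shows that over $\mathsf R$ the axiomatic conception of S5 differs from necessity as truth at all states, and that only the former agrees with the motivations of relevant logic. Sedlár [10] gives a complete axiomatization of a relevant logic with such a global modality. We show that a classical world turns the first conception into the second (Theorem 4.4). Our starting point is the closure of modalized formulas under the connectives, a property familiar from one-variable fragments of quantified logics; compare [2].

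Section 2 collects the background, and Section 3 defines omniscience and synonymy. Section 4 shows what the classical world adds to the agent's logic, and Section 5 constructs the models that limit this effect. The main theorems are obtained in Section 6. Three proofs about propositional relevant logic are deferred to the appendix.

## 2 Relevant modal logics and their classical extensions

Formulas are built from variables by $\land,\lor,\to,\neg$, the epistemic operator $\Box$ and the auxiliary operator $\Box_L$. A formula is *epistemic* if it does not contain $\Box_L$, and *propositional* if it contains neither box. We write $\Diamond\varphi$ for $\neg\Box\neg\varphi$ and $\varphi\leftrightarrow\psi$ for $(\varphi\to\psi)\land(\psi\to\varphi)$.

**Definition 2.1.** The propositional system $\mathsf{BM}$ has the axioms

$$
\begin{gathered}
p\to p,\qquad (p\land q)\to p,\qquad (p\land q)\to q,\qquad p\to(p\lor q),\qquad q\to(p\lor q),\\
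((p\to q)\land(p\to r))\to(p\to(q\land r)),\qquad ((p\to r)\land(q\to r))\to((p\lor q)\to r),\\
(p\land(q\lor r))\to((p\land q)\lor(p\land r)),\\
\neg(p\land q)\to(\neg p\lor\neg q),\qquad(\neg p\land\neg q)\to\neg(p\lor q).
\end{gathered}
$$

Its rules are substitution (US), modus ponens (MP), adjunction (Adj) and

$$
\text{(Aff)}\ \frac{\varphi'\to\varphi\qquad\psi\to\psi'}{(\varphi\to\psi)\to(\varphi'\to\psi')}\qquad\qquad
\text{(Con)}\ \frac{\varphi\to\psi}{\neg\psi\to\neg\varphi}.
$$

The system $\mathsf{BM.C}$ adds the aggregation axiom $(\Box p\land\Box q)\to\Box(p\land q)$, the monotonicity rule from $\varphi\to\psi$ to $\Box\varphi\to\Box\psi$, and the same axiom and rule for $\Box_L$.

A *system* $\mathsf L$ is $\mathsf{BM.C}$ together with a selection of principles from Figure 1. We say that $\mathsf L$ *has* the selected principles and *lacks* the others. Its *base* is $\mathsf{BM}$ with the selected propositional principles.

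In the figure, $R(st)uv$ means $\exists x(Rstx\ \&\ Rxuv)$ and $Rs(tu)v$ means $\exists x(Rtux\ \&\ Rsxv)$.

| | Principle | Frame condition |
|---|---|---|
| (DN) | $p\leftrightarrow\neg\neg p$ | $s^{**}=s$ |
| (Cp) | $(p\to q)\to(\neg q\to\neg p)$ | $Rstu\Rightarrow Rsu^*t^*$ |
| (WB) | $((p\to q)\land(q\to r))\to(p\to r)$ | $Rstu\Rightarrow Rs(st)u$ |
| (X) | $p\lor\neg p$ | $s\in N\Rightarrow s^*\le s$ |
| (Rd) | $(p\to\neg p)\to\neg p$ | $Rss^*s$ |
| (B) | $(p\to q)\to((r\to p)\to(r\to q))$ | $R(st)uv\Rightarrow Rs(tu)v$ |
| (CB) | $(p\to q)\to((q\to r)\to(p\to r))$ | $R(st)uv\Rightarrow Rt(su)v$ |
| (W) | $(p\to(p\to q))\to(p\to q)$ | $Rstu\Rightarrow R(st)tu$ |
| (C) | $(p\to(q\to r))\to(q\to(p\to r))$ | $R(st)uv\Rightarrow R(su)tv$ |
| (M) | $p\to(p\to p)$ | $Rstu\Rightarrow(s\le u\text{ or }t\le u)$ |
| (ER) | from $\varphi$ infer $(\varphi\to\psi)\to\psi$ | $\exists o\in N\ Rsos$ |
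| (Nec) | from $\varphi$ infer $\Box\varphi$ | $(s\in N\ \&\ Qst)\Rightarrow t\in N$ |
| (□K) | $\Box(p\to q)\to(\Box p\to\Box q)$ | $(Rstv\ \&\ Qvu)\Rightarrow\exists s't'(Qss'\ \&\ Qtt'\ \&\ Rs't'u)$ |
| (□T) | $\Box p\to p$ | $Qss$ |
| (□D) | $\Box\neg p\to\neg\Box p$ | $\exists t(Qst\ \&\ Qs^*t^*)$ |
| (□4) | $\Box p\to\Box\Box p$ | $(Qst\ \&\ Qtu)\Rightarrow Qsu$ |
| (□5) | $\neg\Box p\to\Box\neg\Box p$ | $(Qs^*u\ \&\ Qst)\Rightarrow Qt^*u$ |

*Figure 1. The seventeen principles of [11]. The condition for (□D) is written in a form that is sound even without (DN).*

We call (X), (Rd), (W) and (WB) the *X-principles*. We also use *weakening* (Wk), the axiom $p\to(q\to p)$, whose frame condition is $Rstu\Rightarrow s\le u$.

The logic $\mathsf{RW}$ is $\mathsf{BM}$ with (DN), (Cp) and (C). Adding (W) gives $\mathsf R$, and adding (M) to $\mathsf R$ gives $\mathsf{RM}$. In the notation of [11], $\mathsf{RW.RT5}$ has the three principles of $\mathsf{RW}$ together with (□K), (□T) and (□5), and $\mathsf{RW.KT5}$ has (Nec) as well. A system *extends* one of these if it has all of its principles.

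We write $\alpha\preceq\beta$ when $\alpha\to\beta$ is a theorem of the relevant system under discussion. Recall that $\mathsf{RW}$ proves (B), (CB) and $p\to((p\to q)\to q)$. Hence (Aff), (Con) and (ER) are derivable from its theorems by (MP). Moreover, *fusion* $\alpha\circ\beta:=\neg(\alpha\to\neg\beta)$ satisfies

$$\alpha\circ\beta\preceq\gamma\quad\text{iff}\quad\alpha\preceq\beta\to\gamma. \tag{1}$$

**Definition 2.2** ([11]). The axiom system $\mathsf{CL}$ consists of:

1. classical propositional logic $\mathsf{CPC}$, with (MP) and (US);
2. the axioms and rules of $\mathsf L$, with $\Box_L$ prefixed to each axiom, premise and conclusion;
3. the Bridge Rule, from $\Box_L(\varphi\to\psi)$ to $\varphi\to\psi$.

Its *epistemic fragment* is the set of its epistemic theorems.

**Lemma 2.3.** *If $\vdash_{\mathsf L}\varphi\to\psi$, then $\vdash_{\mathsf{CL}}\varphi\to\psi$. If $\mathsf L$ has (C), then every theorem of $\mathsf L$ is a theorem of $\mathsf{CL}$.*

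*Proof.* For the first claim, prefix $\Box_L$ to each line of a proof and apply the Bridge Rule, as in [11]. For the second, $\vdash_{\mathsf L}\theta$ gives $\vdash_{\mathsf L}(\theta\to\theta)\to\theta$, and the first claim applies. ∎

**Definition 2.4.** A *frame* is a tuple $F=(S,\le,N,R,{}^*)$. Here $(S,\le)$ is a poset, $N$ is an upset of *logical states*, and ${}^*$ is an antitone operation. The ternary relation $R$ is antitone in its first two places and monotone in the third. We require

$$\forall s\,\exists o\in N\ Ross,\qquad\qquad (o\in N\ \&\ Rost)\Rightarrow s\le t. \tag{2}$$

A *modal frame* adds a binary relation $Q$, antitone in its first place and monotone in its second. We put $Q(s)=\{t\mid Qst\}$. A model assigns upsets to variables. Conjunction and disjunction are evaluated pointwise, and

- $s\models\neg\varphi$ iff $s^*\not\models\varphi$;
- $s\models\varphi\to\psi$ iff $Rstu$ and $t\models\varphi$ always imply $u\models\psi$;
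- $s\models\Box\varphi$ iff $\varphi$ holds throughout $Q(s)$;
- $s\models\Box_L\varphi$ iff $\varphi$ holds throughout $N$.

A formula is *valid* in a model if it holds throughout $N$. A frame is *for* a system if it satisfies the conditions of that system's principles.

The clause for $\Box_L$ is a special case of the one in [11], and it suffices here. By (2), $\varphi\to\psi$ is valid in a model iff every state satisfying $\varphi$ satisfies $\psi$.

For a set $\Delta$ of formulas, a *$\Delta$-theory* is a set $s$ closed under conjunction such that $\alpha\in s$ and $\alpha\to\beta\in\Delta$ imply $\beta\in s$. It is *prime* if it contains a disjunct of each disjunction it contains, and *proper* if it omits some formula. We use the following standard results; see [9, Ch. 4] and [4].

**Theorem 2.5.**

1. *Every system is sound for its modal frames. Every base with (DN) is sound and complete for its frames.*
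2. *Let $\mathsf P$ be a base extending $\mathsf{RW}$, possibly with (Wk) added. Work in the propositional or the epistemic language. Let $\Delta$ be a proper set of formulas that contains all instances of theorems of $\mathsf P$ and is closed under (MP) and (Adj). Then the non-empty proper prime $\Delta$-theories, ordered by inclusion, form a frame $F_\Delta$ for $\mathsf P$, where*
$$N=\{s\mid\Delta\subseteq s\},\qquad s^*=\{\alpha\mid\neg\alpha\notin s\},$$
*and $Rstu$ holds iff $\alpha\to\beta\in s$ and $\alpha\in t$ always imply $\beta\in u$. Membership in states obeys the truth clauses of the propositional connectives. Each non-empty $\Delta$-theory omitting a formula extends to a state omitting it.*

The empty and the improper theory are not needed in item 2 because we work over $\mathsf{RW}$. Indeed, suppose $Rstu$. If $s,t$ are non-empty, then so is $u$, by (1). If $u$ is proper and one of $s,t$ is non-empty, then the other is proper, by commutativity of $R$.

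The next two lemmas collect elementary facts about $\mathsf{RW}$. They are proved in the appendix.

**Lemma 2.6.** *The following hold in every frame for $\mathsf{RW}$.*

1. *Each of (Rd), (W) and (WB) is equivalent to $\forall s\,Rsss$ and implies (X). Given (M), (X) implies $\forall s\,Rsss$.*
2. *(Wk) implies $N=S$. (Wk) and (X) together imply that $s^*=s$ for all $s$, and that $Rstu$ iff $s=t=u$.*

By completeness, a base extending $\mathsf{RW}$ with an X-principle proves $p\lor\neg p$. Adding (M) to such a base gives $\mathsf{RM}$, and adding (Wk) gives $\mathsf{CPC}$.

**Lemma 2.7.** *The formula $\gamma\lor\beta$ is derivable from $\gamma\lor\alpha$, $\gamma\lor(\alpha\to\beta)$ and instances of theorems of $\mathsf{RW}$ by (MP) and (Adj).*

## 3 Omniscience and synonymy

**Definition 3.1.** The logic $\mathsf{CL}$ is *omniscient* if its epistemic fragment is closed under

$$\frac{\varphi_1\land\dots\land\varphi_n\to\psi}{\Box\varphi_1\land\dots\land\Box\varphi_n\to\Box\psi}$$

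for all $n\ge0$, the case $n=0$ being necessitation. Propositional formulas $\varphi,\psi$ are *synonymous* in $\mathsf{CL}$ if $\vdash_{\mathsf{CL}}\chi[\varphi/p]\leftrightarrow\chi[\psi/p]$ for every epistemic formula $\chi$ and every variable $p$.

Synonymy measures how finely the agent can distinguish propositional contents. Unlike the set of provably believed formulas, it remains informative when $\mathsf L$ lacks (Nec). Every system admits replacement of provable equivalents. So, by Lemma 2.3, formulas equivalent in the base are synonymous. The question is whether any others are.

To show that a formula is not a theorem of $\mathsf{CL}$, we attach a possible world to a relevant model. This simplifies the construction in the appendix of [11].

**Definition 3.2.** Let $F^w$ be the disjoint union of a frame $F$ and a one-state frame $\{w\}$. Thus $w$ is logical, $w^*=w$, and $Rwww$ is the only triple involving $w$. A *pointed frame* is a modal frame of the form $(F^w,Q)$.

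The frame $F^w$ satisfies each propositional condition of Figure 1 that $F$ satisfies. If a valuation on $F$ is extended to $F^w$, the old states satisfy the same propositional formulas as before.

**Lemma 3.3.** *In a pointed frame for $\mathsf L$, each theorem of $\mathsf{CL}$ holds at $w$ under every valuation.*

*Proof.* We use induction on proofs. The propositional connectives are classical at $w$, which covers $\mathsf{CPC}$ and (MP). The case of (US) is clear. Since $w\models\Box_L\varphi$ iff $\varphi$ is valid in the model, the prefixed axioms and rules are covered by soundness of $\mathsf L$. The Bridge Rule is sound because $w$ is logical. ∎

## 4 Introspection in a classical world

Throughout this section, $\mathsf L$ extends $\mathsf{RW.RT5}$. Call an epistemic formula $\omega$ *stable* if $\omega\preceq\Box\omega$. The agent believes each stable formula that is true in the world, even if it is true only for classical reasons.

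**Lemma 4.1.** *Each epistemic formula $\Box\alpha$ is stable, and the stable formulas are closed under $\neg,\lor,\land,\circ$ and $\to$.*

*Proof.* Stability is preserved by provable equivalence. By (□T), a stable $\omega$ is equivalent to $\Box\omega$. Each $\neg\Box\alpha$ is stable by (□5), so $\neg\omega$ is stable whenever $\omega$ is. Hence $\Box\alpha$, which is equivalent to $\neg\neg\Box\alpha$, is stable. Closure under $\lor$ follows from monotonicity, and closure under $\land$ from the De Morgan laws.

Let $\omega,\rho$ be stable. By (1), $\omega\preceq\rho\to(\omega\circ\rho)$. Therefore

$$\omega\preceq\Box\omega\preceq\Box(\rho\to(\omega\circ\rho))\preceq\Box\rho\to\Box(\omega\circ\rho)\preceq\rho\to\Box(\omega\circ\rho).$$

By (1) again, $\omega\circ\rho$ is stable. Finally, $\omega\to\rho$ is equivalent to $\neg(\omega\circ\neg\rho)$. ∎

**Proposition 4.2.** *For all epistemic $\alpha,\beta$, $\ \vdash_{\mathsf{CL}}\Box\alpha\to\Box(\beta\to\alpha)$.*

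*Proof.* We have $\beta\preceq\Diamond\beta$ and $\Box\alpha\preceq\alpha$. By Lemma 4.1 and (Aff),

$$\Diamond\beta\to\Box\alpha\ \preceq\ \Box(\Diamond\beta\to\Box\alpha)\ \preceq\ \Box(\beta\to\alpha).$$

So $\mathsf{CL}$ proves $(\Diamond\beta\to\Box\alpha)\to\Box(\beta\to\alpha)$. It also proves $\Box\alpha\to(\Diamond\beta\to\Box\alpha)$, an instance of a tautology. ∎

The implication obtained from the display is Fischer Servi's axiom of intuitionistic modal logic [3]. Evaluated at a classical world, it carries a paradox of implication into the scope of $\Box$.

**Proposition 4.3.** *Suppose that $\mathsf L$ also has (Nec). Let $\mathsf L^+$ be the system in the epistemic language obtained from $\mathsf L$ by deleting the postulates for $\Box_L$ and adding (Wk). If $\vdash_{\mathsf L^+}\varphi$, then $\vdash_{\mathsf{CL}}\Box\varphi$ and $\vdash_{\mathsf{CL}}\varphi$.*

*Proof.* Formulate $\mathsf L^+$ with axiom schemata instead of (US). Let $\Lambda$ be the set of epistemic $\varphi$ with $\vdash_{\mathsf{CL}}\Box\varphi$. By (Nec) and Lemma 2.3, it contains all epistemic theorems of $\mathsf L$.

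In particular, $\alpha\to\alpha\in\Lambda$. Proposition 4.2 gives $\beta\to(\alpha\to\alpha)\in\Lambda$. By (C) and monotonicity, $\alpha\to(\beta\to\alpha)\in\Lambda$.

The set $\Lambda$ is closed under (MP) by (□K), under (Adj) by aggregation, and under (Nec) because $\Box\varphi$ is stable. The remaining rules are derivable from these three and theorems of $\mathsf L$. Thus $\Lambda$ contains all theorems of $\mathsf L^+$. The second claim follows by (□T). ∎

The argument uses only that $\mathsf{CL}$ contains the theorems of $\mathsf L$ and all instances of tautologies, and is closed under (MP). It therefore applies to any combination of the two logics with these properties. Dropping the aggregation axiom does not help: Lemma 4.1 does not use it, and it follows from the stability of $\Box p\land\Box q$.

We now describe the whole epistemic fragment. Call $Q$ *total* if it relates any two states. A total relation satisfies the conditions for (□T), (□D), (□4) and (□5). It satisfies the condition for (□K) by (2), and the condition for (Nec) if all states are logical.

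**Theorem 4.4.** *Let $\mathsf L$ extend $\mathsf{RW.RT5}$ and have (Nec) or an X-principle. An epistemic formula is a theorem of $\mathsf{CL}$ iff it holds at $w$ in every model on a pointed frame for $\mathsf L$ with total $Q$.*

*Proof.* Soundness is Lemma 3.3. For completeness, take an epistemic non-theorem. Let $\Gamma$ be a maximal classically consistent set of epistemic formulas that contains the epistemic fragment and omits this formula.

Let $O$ be the set of stable members of $\Gamma$. It contains $\Box p\lor\neg\Box p$ and is closed under conjunction. Let $\Delta$ be the closure of $O$ and the epistemic theorems of $\mathsf L$ under (MP) and (Adj), and put

$$\Theta=\{\alpha\mid\Box\alpha\in\Gamma\}.$$

Then $\Delta\subseteq\Gamma$ and $O\subseteq\Theta$, and $\Theta$ is closed under (MP) and (Adj).

We first show that $\Theta$ is a $\Delta$-theory. If $\mathsf L$ has (Nec), then $\Delta\subseteq\Theta$ and this is immediate. Otherwise $\mathsf L$ proves excluded middle. We claim that for each $\gamma\in\Delta$ there is $\omega\in O$ with $\vdash_{\mathsf L}\neg\omega\lor\gamma$. This is clear for theorems of $\mathsf L$ and for members of $O$. For the rules, conjoin the two formulas $\omega$ obtained for the premises. Then use distribution for (Adj) and Lemma 2.7 for (MP).

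Now let $\alpha\in\Theta$ and $\alpha\to\beta\in\Delta$. Choose $\omega\in O$ with $\vdash_{\mathsf L}\neg\omega\lor(\alpha\to\beta)$, and put

$$\rho=\Box\alpha\land(\neg\omega\to\Box\beta).$$

This formula is stable, and it belongs to $\Gamma$ because $\Box\alpha$ and $\omega$ do. By (□T), both $\rho\preceq\neg\omega\to\beta$ and $\rho\preceq\alpha\preceq(\alpha\to\beta)\to\beta$. Using (ER) in the last step,

$$\rho\preceq(\neg\omega\lor(\alpha\to\beta))\to\beta\preceq\beta.$$

Hence $\rho\preceq\Box\rho\preceq\Box\beta$, and $\beta\in\Theta$ as required.

Take $F_\Delta^w$ with total $Q$. Make a variable true at a state of $F_\Delta$ iff it belongs to that state, and true at $w$ iff it belongs to $\Gamma$. We show by induction that the same holds for all epistemic formulas. Only $\Box\alpha$ needs attention.

Suppose $\Box\alpha\in\Gamma$. For every $\beta$ we have $\Diamond\beta\to\Box\alpha\in O$, and so $\beta\to\Box\alpha\in\Delta$. States of $F_\Delta$ are non-empty, so all of them contain $\Box\alpha$, and hence $\alpha$. Also $\alpha\in\Gamma$. Thus $\Box\alpha$ is true everywhere.

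Suppose $\Box\alpha\notin\Gamma$. For every $\beta$ we have $\Box\alpha\to\Box\beta\in O$, and so $\Box\alpha\to\beta\in\Delta$. States of $F_\Delta$ are proper, so none contains $\Box\alpha$. Moreover, $\Theta$ extends to a state omitting $\alpha$. Thus $\Box\alpha$ is false everywhere.

Finally, if $\mathsf L$ has (Nec), then $\Delta\subseteq\Theta$, and we have just seen that each state of $F_\Delta$ includes $\Theta$. So all states are logical. In either case the pointed frame is a frame for $\mathsf L$. ∎

Over $\mathsf{RM}$, this has a consequence for synonymy even without (Nec). A *Sugihara chain* is a chain with an order-reversing involution $\neg$, in which $a\to b$ is $\neg a\lor b$ if $a\le b$ and $\neg a\land b$ otherwise. Equivalence in $\mathsf{RM3}$ means equality of value under all assignments in the Sugihara chain $\mathbf 3=\{-1,0,1\}$. We use Dunn's theorem [1] that every algebra for $\mathsf{RM}$ is a subdirect product of Sugihara chains.

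**Proposition 4.5.** *If $\mathsf L$ extends $\mathsf{RW.RT5}$ and has (M) and an X-principle, then $\mathsf{RM3}$-equivalent formulas are synonymous in $\mathsf{CL}$.*

*Proof.* Take a pointed frame for $\mathsf L$ with total $Q$. Its upsets form a bounded algebra $A$ for $\mathsf{RM}$. The operation $\Box$ sends the top element $\top$ to itself and every other element to $\bot$. Put $a\sim b$ if all homomorphisms of the propositional operations from $A$ to $\mathbf 3$ agree on $a$ and $b$.

A non-trivial bounded Sugihara chain maps homomorphically into $\mathbf 3$: send its bounds to $-1$ and $1$, and everything else to $0$. By Dunn's theorem, $a\sim\top$ therefore implies $a=\top$. So $\sim$ is a congruence for $\Box$ as well.

If $\varphi,\psi$ are $\mathsf{RM3}$-equivalent, their values in $A$ are related by $\sim$. Hence so are the values of $\chi[\varphi/p]$ and $\chi[\psi/p]$. Truth at $w$ is a homomorphism onto $\{-1,1\}\subseteq\mathbf 3$, so these two formulas agree at $w$. Now apply Theorem 4.4. ∎

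## 5 Models for non-omniscient agents

We turn to upper bounds on the agent's logic. The following observation will be used twice. Suppose that $Q$ is a preorder containing $\le$ and that

$$Qst\Rightarrow Qt^*s^*. \tag{3}$$

Then $Q$ has the required tonicity and satisfies (□T), (□D) and (□4). It also satisfies (□5), since $Qt^*s^*$ and $Qs^*u$ give $Qt^*u$.

**Lemma 5.1.** *Let $e$ be a logical state of $F$ that is maximal in $(S,\le)$. Suppose that $e^*=e$, that $Reee$, and that $Rste$ implies $s,t\le e$. Then there is a relation $Q$ on $F^w$ that satisfies all six modal conditions and has $Q(w)=\{e,w\}$.*

*Proof.* Let $Q$ be the least preorder containing $\le$ and $\{e,w\}^2$. Since $e$ is maximal, its only pairs outside $\le$ are $(w,e)$ and the pairs $(s,w)$ with $s\le e$. If $s\le e$, then $e\le s^*$, and so $s^*=e$. Hence (3) holds. Condition (Nec) holds because $e$ and $w$ are logical.

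For (□K), let $Rstv$ and $Qvu$. If $v\le u$, take $s'=s$ and $t'=t$. If $v\le e$ and $u=w$, then $s,t\le e$, and we take $s'=t'=w$. If $v=w$ and $u=e$, then $s=t=w$, and we take $s'=t'=e$. ∎

**Proposition 5.2.** *Let $\mathsf L$ lack one of (□T), (□5), (□K) and (C). Let $F$ be a frame for its base that satisfies (DN). If a propositional implication $\varphi\to\psi$ is invalid in a model on $F$, then there is a model on a pointed frame for $\mathsf L$ in which*

$$w\models\Box(\varphi\to\varphi)\qquad\text{and}\qquad w\not\models\Box(\varphi\to\psi).$$

*Proof.* Let $s_0$ satisfy $\varphi$ but not $\psi$. It suffices to extend the model, preserving this fact, so that $Q(w)$ consists of logical states and contains some $o$ with $Ros_0s_0$. In the first three cases we use $F^w$ with $Q(w)=N'$, where $N'=N\cup\{w\}$.

*Case 1: $\mathsf L$ lacks (□T).* Put $Q(s)=N'$ for all $s$. Conditions (Nec), (□4) and (□5) are immediate, and $w$ witnesses (□D). For (□K), given $u\in N'$, take $t'=u$ and a logical $s'$ with $Rs'uu$.

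*Case 2: $\mathsf L$ lacks (□5).* Put $Qst$ iff $s\le t$ or $t\in N'$. This is a preorder containing $\le$, so it satisfies (□T), (□D) and (□4). It clearly satisfies (Nec). For (□K), let $Rstv$ and $Qvu$. If $v\le u$, take $s'=s$ and $t'=t$. If $u\in N'$, argue as in Case 1.

*Case 3: $\mathsf L$ lacks (□K).* Put

$$Qst\quad\text{iff}\quad(s\in N'\Rightarrow t\in N')\ \text{ and }\ (t^*\in N'\Rightarrow s^*\in N').$$

This is a preorder containing $\le$. It satisfies (Nec) by definition and (3) by (DN).

*Case 4: $\mathsf L$ lacks (C).* We first add to $F$ a logical state $e=e^*$, incomparable with all old states. The new triples are exactly

$$Retu\quad\text{for }t\le u\text{ in }S\cup\{e\}.$$

This is a frame version of Meyer's coherence construction [7]. The result is a frame. A triple that begins in $S$ lies entirely in $S$, so propositional truth at old states is unchanged.

We check that each propositional condition of $F$ other than (C) is preserved. It suffices to consider $s=e$.

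- (DN), (X), (Rd) and (ER) follow from $e^*=e$ and $Reee$.
- (Cp) and (M) follow from the definition of the new triples.
- For (WB), $Retu$ and $Rett$ give $Re(et)u$.
- For (B) and (CB), $R(et)uv$ implies $Rtuv$. With $Revv$ this gives $Re(tu)v$, and with $Reuu$ it gives $Rt(eu)v$.
- Suppose $F$ satisfies (W). Applying (W) to $Rott$ with $o\in N$ yields $x\ge t$ with $Rxtt$. So $Rttt$ holds for each old $t$, and it also holds for $t=e$. If $t\le u$, then $Rett$ and $Rttu$ give $R(et)tu$.

Now apply Lemma 5.1 to $e$, noting that $Res_0s_0$. ∎

Without (Nec), we can use a total relation instead.

**Lemma 5.3.** *Let $\mathsf L$ lack (Nec), and let $\varphi,\psi$ be propositional. Suppose that, in some model on a frame for the base, a minimal state $s$ satisfies $\varphi$ but not $\psi$. Then $\nvdash_{\mathsf{CL}}\Box(r\lor\varphi)\to\Box(r\lor\psi)$, where $r$ is a fresh variable.*

*Proof.* Add $w$ and let $Q$ be total. Make $r$ true everywhere except at $s$; this set is an upset because $s$ is minimal. The formula fails at $w$, and Lemma 3.3 applies. ∎

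Minimal states are supplied by the next proposition. It uses the construction by which Meyer and Routley [8] added Boolean negation to $\mathsf R$; see also [5]. The appendix gives a proof covering all the bases we need.

**Proposition 5.4.** *Let $\mathsf P$ be a base that extends $\mathsf{RW}$ and lacks (M). If $\nvdash_{\mathsf P}\varphi\to\psi$, then $\varphi\to\psi$ is invalid in a model on a frame for $\mathsf P$ whose order is equality.*

## 6 Classification

**Theorem 6.1.** *For every system $\mathsf L$, the following are equivalent.*

1. *$\mathsf{CL}$ is omniscient.*
2. *Classically equivalent propositional formulas are synonymous in $\mathsf{CL}$.*
3. *$\vdash_{\mathsf{CL}}\Box r\to\Box\tau$ for every variable $r$ and every propositional tautology $\tau$.*
4. *The epistemic fragment of $\mathsf{CL}$ is classical $\mathsf{S5}$.*
5. *$\mathsf L$ has (DN), (Cp), (C), (Nec), (□K), (□T), (□5) and at least one of (X), (Rd), (W), (WB).*

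*Proof.* Assume item 5. The base with (Wk) added is $\mathsf{CPC}$. So $\mathsf L^+$ contains $\mathsf{S5}$, and by Proposition 4.3 so does the epistemic fragment. For the other inclusion, regard a Kripke model with total accessibility as a model in our sense: the order is equality, all states are logical, $s^*=s$, and $Rstu$ iff $s=t=u$. All seventeen conditions hold, and any state can serve as $w$. Lemma 3.3 now gives item 4.

Item 4 implies items 1 and 2, and item 1 implies item 3. Item 2 also implies item 3, since $\mathsf{CL}$ proves $\Box r\to\Box(r\lor\tau)$ and $r\lor\tau$ is classically equivalent to $\tau$.

It remains to refute item 3 when item 5 fails. Since a fresh $r$ can be made true everywhere, it suffices to falsify some $\Box\tau$ at $w$ in a pointed frame for $\mathsf L$. We use four frames on $\{0,1\}$.

| | Order | $N$ | $s^*$ | $Rstu$ | Propositional conditions satisfied |
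|---|---|---|---|---|---|
| $F_1$ | $0<1$ | $\{1\}$ | $1-s$ | $\min(s,t)\le u$ | all |
| $F_2$ | $0<1$ | $\{1\}$ | $1$ | $\min(s,t)\le u$ | all but (DN) |
| $F_3$ | equality | $\{1\}$ | $s$ | $\min(s,t)=u$ | all but (Cp) |
| $F_4$ | $0<1$ | $\{0,1\}$ | $1-s$ | $s+t\le u$ | all but the X-principles |

We verify the last column, which refers to Figure 1. In $F_1$, $F_2$ and $F_3$, conditions (B), (CB), (C), (W), (WB) and (ER) hold because $\min$ is a semilattice operation with unit $1$. Condition (M) holds because $\min(s,t)\in\{s,t\}$, and (X) and (Rd) are immediate. Condition (Cp) holds in $F_1$ because the only missing triple, $(1,1,0)$, is fixed by the involution $(s,t,u)\mapsto(s,u^*,t^*)$. It holds in $F_2$ because $Rs11$ always holds.

In $F_4$, both sides of (B), (CB) and (C) say that $s+t+u\le v$. Conditions (Cp), (M) and (ER) are immediate. All frames but $F_2$ satisfy (DN).

In each frame, let $p$ hold only at $1$ and let $q$ hold everywhere. Then $p\to(q\to p)$ fails at $1$ in $F_1$, $F_2$ and $F_3$, since $R111$ and $R100$. In $F_4$, the formula $p\lor\neg p$ fails at $0$. There are four cases.

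- If $\mathsf L$ lacks (C), (□K), (□T) or (□5), apply Proposition 5.2 to $F_1$.
- If $\mathsf L$ lacks (Nec), use $F_1^w$ with total $Q$.
- If $\mathsf L$ lacks (DN) or (Cp), apply Lemma 5.1 with $e=1$ to $F_2$ or $F_3$, respectively.
- If $\mathsf L$ has no X-principle, use $F_4^w$ with total $Q$. All states are logical, so (Nec) holds.

In each case $w$ falsifies $\Box(p\to(q\to p))$ or $\Box(p\lor\neg p)$. ∎

Recall that $\mathsf L$ is *standard* if it has (DN), and has (Cp) whenever it has (C). This includes all systems over the usual bases $\mathsf B$, $\mathsf{DW}$, $\mathsf{TW}$, $\mathsf T$, $\mathsf E$, $\mathsf{RW}$, $\mathsf R$ and $\mathsf{RM}$.

**Theorem 6.2.** *Let $\mathsf L$ be a standard system with base $\mathsf P$, and let $\varphi,\psi$ be propositional formulas.*

1. *Suppose that $\mathsf L$ lacks one of (C), (□K), (□T) and (□5), or lacks both (Nec) and (M). Then $\varphi,\psi$ are synonymous in $\mathsf{CL}$ iff they are equivalent in $\mathsf P$.*
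2. *Suppose that $\mathsf L$ extends $\mathsf{RW.KT5}$. Then $\varphi,\psi$ are synonymous iff they are equivalent in $\mathsf P+\mathrm{(Wk)}$. This logic is $\mathsf{CPC}$ if $\mathsf L$ has an X-principle, and $\mathsf{RW}+\mathrm{(Wk)}$ otherwise.*
3. *Suppose that $\mathsf L$ extends $\mathsf{RW.RT5}$, lacks (Nec), and has (M) and an X-principle. Then $\varphi,\psi$ are synonymous iff they are equivalent in $\mathsf{RM3}$.*

*Proof.* Equivalence implies synonymy by replacement and Lemma 2.3 in item 1, by replacement in $\mathsf L^+$ and Proposition 4.3 in item 2, and by Proposition 4.5 in item 3. For the converses we may assume, by symmetry, that $\varphi\to\psi$ is not a theorem of the logic in question.

(1) Suppose $\mathsf L$ lacks one of the four listed principles. Theorem 2.5, Proposition 5.2 and Lemma 3.3 give

$$\nvdash_{\mathsf{CL}}\Box(\varphi\to\varphi)\to\Box(\varphi\to\psi). \tag{4}$$

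So the context $\Box(\varphi\to p)$, with $p$ fresh, separates $\varphi$ from $\psi$. Otherwise $\mathsf L$ extends $\mathsf{RW.RT5}$, by standardness, and lacks (Nec) and (M). Then Proposition 5.4 and Lemma 5.3 give

$$\nvdash_{\mathsf{CL}}\Box(r\lor\varphi)\to\Box(r\lor\psi). \tag{5}$$

(2) Apply Theorem 2.5(2) to the set of theorems of $\mathsf P+\mathrm{(Wk)}$. This gives a model in which $\varphi\to\psi$ is invalid. By Lemma 2.6, all its states are logical. Adding $w$ and a total $Q$ therefore gives a pointed frame for $\mathsf L$, and (4) follows. The identification of the logic follows from Lemma 2.6 and the fact that (M) is an instance of (Wk).

(3) The algebra of upsets of $F_1$ is $\mathbf 3$. So some state of a model on $F_1$ satisfies $\varphi$ but not $\psi$. If this state is $0$, apply Lemma 5.3. If it is $1$, then $0$ satisfies $\neg\psi$ but not $\neg\varphi$, and Lemma 5.3 shows that the context $\Box(r\lor\neg p)$ separates the two formulas. ∎

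The standard systems not covered by Theorem 6.2 all have the same theorems as $\mathsf{RW.RT5}+\mathrm{(M)}$, since (B), (CB), (ER), (□D) and (□4) are derivable there.

**Corollary 6.3.** *Let $\mathsf L$ be a standard system whose base is $\mathsf E$ or $\mathsf R$. The epistemic fragment of $\mathsf{CL}$ is decidable iff $\mathsf{CL}$ is omniscient.*

*Proof.* If $\mathsf{CL}$ is omniscient, the fragment is $\mathsf{S5}$, which is decidable. Suppose it is not omniscient. Neither base proves (M). Both prove $p\lor\neg p$, so $\mathsf L$ has an X-principle, as $F_4$ shows. By Theorem 6.1, $\mathsf L$ falls under Theorem 6.2(1).

The formulas in (4) and (5) are theorems of $\mathsf{CL}$ whenever $\varphi\to\psi$ is a theorem of the base. So one of them gives a reduction of provability of implications in the base to the epistemic fragment. In both bases, $\theta$ is provable iff $(\theta\to\theta)\to\theta$ is. Both bases are undecidable by Urquhart's theorem [16]. ∎

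## 7 Conclusion

We have determined which of the logics $\mathsf{CL}$ avoid logical omniscience. Most do, and in the cases of Theorem 6.2(1) the agent distinguishes propositional contents exactly as finely as the base logic does. Over $\mathsf R$, however, the postulates of S5 are enough to make her a fully classical reasoner. Giving up any one of (Nec), (□K), (□T) and (□5) restores all the propositional distinctions of $\mathsf R$. Over $\mathsf E$, all the modal principles can be kept with no such loss.

Several questions remain. We have not identified synonymy for $\mathsf{RW.RT5}+\mathrm{(M)}$ or for the non-standard systems. We do not know whether Theorem 4.4 holds in the absence of both (Nec) and excluded middle. It would also be interesting to classify synonymy for formulas that themselves contain $\Box$.

## A Technical appendix

In a frame satisfying (DN), write $T(a,b,c)$ for $Rabc^*$, and put

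$$[ab\mid cd]\quad\text{iff}\quad\exists v\,\big(T(a,b,v^*)\ \&\ T(v,c,d)\big).$$

The relation $T$ is antitone in each place, and $[ab\mid cd]$ says that $R(ab)cd^*$.

**Claim A.1.** *A frame satisfying (DN) is a frame for $\mathsf{RW}$ iff $T$ and $[ab\mid cd]$ are invariant under all permutations of their arguments. In that case it also satisfies (B), (CB) and (ER).*

*Proof.* Assume (C) and (Cp). Let $Rstu$, and choose $o\in N$ with $Ross$. Then $R(os)tu$, so $R(ot)su$, and so $Rtsu$ by (2). Together with (Cp), this makes $T$ symmetric. Symmetry of $T$ allows us to swap the members of either pair in $[ab\mid cd]$, and to swap the two pairs. Condition (C) swaps $b$ and $c$. These swaps generate all permutations.

Conversely, symmetry of $T$ gives (Cp) and, with (2), gives (ER). Each of (B), (CB) and (C) then expresses a permutation of $[st\mid uv^*]$. ∎

**Proof of Lemma 2.6.** Fix $s$, and choose $o\in N$ with $Ross$, hence also $Rsos$.

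(1) By symmetry of $T$, $Rss^*s$ is equivalent to $Rs^*s^*s^*$. This settles (Rd). Applying (W) to $Ross$, or (WB) to $Rsos$, gives $x\ge s$ with $Rxss$. Hence $Rsss$. Conversely, suppose $Rxxx$ for all $x$. Then $Rstu$ gives $[tt\mid su^*]$ and $[ss\mid tu^*]$. Permuting, we obtain $R(st)tu$ and $Rs(st)u$. Condition (Rd) at a logical state gives (X), by (2).

Now assume (M) and (X). From $T(o,s,s^*)$ and $o^*\le o$ we obtain $T(o^*,s,s^*)$. Thus $[ss^*\mid ss^*]$, and so $[ss\mid s^*s^*]$. This gives $v$ with $Rssv$ and $Rs^*s^*v^*$. By (M), $s\le v$ and $s^*\le v^*$. Hence $v=s$.

(2) By (Wk), $o\le s$, so $s\in N$. If (X) also holds, then $x^*\le x$ for all $x$, and so $x^*=x$ by (DN). Since ${}^*$ is antitone, the order is equality. The description of $R$ follows from (Wk) and (2). ∎

**Proof of Lemma 2.7.** Put $\theta=\gamma\to\gamma$. From the premises, (Adj) and distribution yield

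$$A=(\gamma\land\theta)\lor(\alpha\land\theta)\qquad\text{and}\qquad B=(\gamma\land\theta)\lor((\alpha\to\beta)\land\theta).$$

We claim that $b\preceq a\to(\gamma\lor\beta)$ for each disjunct $a$ of $A$ and each disjunct $b$ of $B$. If $a$ is the first disjunct, use $b\preceq\gamma\to\gamma$. If $a$ is the second and $b$ the first, use $\gamma\preceq\theta\to\gamma$. If both are second disjuncts, use $b\preceq\alpha\to\beta$. Hence $B\preceq A\to(\gamma\lor\beta)$, and two applications of (MP) finish the proof. ∎

**Proof of Proposition 5.4.** We first obtain a reduced model; compare [14]. Let $\Delta$ be maximal among the sets that contain the theorems of $\mathsf P$, are closed under (MP) and (Adj), and omit $\chi=\varphi\to\psi$.

If $\delta$ is derivable from $\Delta\cup\{\alpha\}$ by these two rules, then $\gamma\lor\delta$ is derivable from $\Delta\cup\{\gamma\lor\alpha\}$. This follows by induction from Lemma 2.7 and distribution. Suppose that $\alpha\lor\beta\in\Delta$ but $\alpha,\beta\notin\Delta$. By maximality, $\chi$ is derivable from $\Delta\cup\{\alpha\}$ and from $\Delta\cup\{\beta\}$. So $\Delta$ contains $\beta\lor\chi$, and then $\chi\lor\chi$, a contradiction.

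Thus $\Delta$ is prime, and $o=\Delta$ is the least logical state of $F_\Delta$. By (2),

$$T(o,s,s^*)\quad\text{for every state }s. \tag{6}$$

Under the valuation given by membership, some state satisfies $\varphi$ but not $\psi$.

We enlarge the set $S$ of states in one of two ways.

- *Case A: $\mathsf P$ has no X-principle.* Add two new states $e,e^*$, exchanged by ${}^*$. Put $\pi e=o$ and $\pi e^*=o^*$.
- *Case B: $\mathsf P$ has an X-principle.* Then $o^*\le o$ by Lemma 2.6. Add one new state $e=e^*$, and put $\pi e=o$.

Let $\pi$ fix the old states. Order the enlarged set by equality, and let $e$ be its only logical state. Define a symmetric relation $T'$ as follows. If one of $a,b,c$ is $e$, then $T'(a,b,c)$ holds iff the other two are each other's star. Otherwise it holds iff $T(\pi a,\pi b,\pi c)$. Put $R'abc$ iff $T'(a,b,c^*)$. Make a variable true at $a$ iff it was true at $\pi a$, and write $\models'$ for truth in the new model.

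**Claim A.2.** *The new structure is a frame for $\mathsf P$.*

Condition (2) holds because $R'eab$ iff $a=b$. We check that $[ab\mid cd]'$, defined from $T'$, is invariant under permutations. If one argument is $e$, each arrangement is equivalent to $T'$ of the other three.

If no argument is $e$, we show that

$$[ab\mid cd]'\quad\text{iff}\quad[\pi a\,\pi b\mid\pi c\,\pi d].$$

A witness in $S$ for either side is a witness for the other. Suppose that the left side has a new witness. Swapping the pairs if necessary, we may assume $T'(a,b,e^*)$ and $T'(e,c,d)$. Then $d=c^*$, both $c$ and $d$ are old, and $T(o,c,d)$ holds by (6). In Case A, $T(\pi a,\pi b,o^*)$ holds by definition. In Case B we have $b=a^*$, and it follows from (6) and $o^*\le o$. So $o$ witnesses the right side.

By Claim A.1, the new frame satisfies the conditions of $\mathsf{RW}$, together with (B), (CB) and (ER). In Case B it satisfies (X), and it satisfies $\forall s\,R'sss$ if $F_\Delta$ satisfies $\forall s\,Rsss$. Lemma 2.6 completes the proof of the claim.

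**Claim A.3.** *Old states satisfy the same propositional formulas in the two models.*

In Case A we show by induction that $a\models'\alpha$ iff $\pi a\models\alpha$. The map $\pi$ commutes with ${}^*$, so only implication needs attention. By (6), $R'abc$ implies $R\,\pi a\,\pi b\,\pi c$. So an implication true at $\pi a$ is true at $a$. Conversely, suppose $R\,\pi a\,t\,u$ with $t\models\alpha$ and $u\not\models\beta$. If $a\ne e$, then $R'atu$. If $a=e$, then $t\le u$, so $t\not\models\beta$, and $R'ett$. Either way, $a\not\models'\alpha\to\beta$.

In Case B we prove the claim by simultaneous induction with

$$o^*\models\alpha\ \Longrightarrow\ e\models'\alpha\ \Longrightarrow\ o\models\alpha. \tag{7}$$

The case of variables follows from $o^*\le o$, and the cases of $\land,\lor,\neg$ are immediate. Consider $\alpha\to\beta$.

An old state $s$ keeps all its old triples and gains just $R'ses$ and $R'ss^*e$. Suppose $s\models\alpha\to\beta$. If $e\models'\alpha$, then $o\models\alpha$, and $Rsos$ gives $s\models\beta$. If $s^*\models\alpha$, then $Rss^*o^*$ gives $o^*\models\beta$, and so $e\models'\beta$. Both old triples used here come from (6). Thus the new triples do not change the value of $\alpha\to\beta$ at $s$.

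If $e\models'\alpha\to\beta$, then each old state satisfying $\alpha$ satisfies $\beta$. So $o\models\alpha\to\beta$.

Finally, suppose $o^*\models\alpha\to\beta$. Then $o\models\alpha\to\beta$, so each old state satisfying $\alpha$ satisfies $\beta$. If $e\models'\alpha$, then $o\models\alpha$, and $Ro^*oo^*$ gives $o^*\models\beta$, whence $e\models'\beta$. Therefore $e\models'\alpha\to\beta$. This proves (7) and the claim.

By Claims A.2 and A.3, the new model is as required. ∎

## References

[1] J. M. Dunn. Algebraic completeness results for R-mingle and its extensions. *Journal of Symbolic Logic* 35 (1970), 1–13.

[2] N. Ferenz. One variable relevant logics are S5ish. *Journal of Philosophical Logic* 53 (2024), 909–931.

[3] G. Fischer Servi. Axiomatizations for some intuitionistic modal logics. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino* 42 (1984), 179–194.

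[4] A. Fuhrmann. Models for relevant modal logics. *Studia Logica* 49 (1990), 501–514.

[5] S. Giambrone and R. K. Meyer. Completeness and conservative extension results for some Boolean relevant logics. *Studia Logica* 48 (1989), 1–14.

[6] H. J. Levesque. A logic of implicit and explicit belief. In *Proceedings of AAAI 1984*, 198–202.

[7] R. K. Meyer. On coherence in modal logics. *Logique et Analyse* 14 (1971), 658–668.

[8] R. K. Meyer and R. Routley. Classical relevant logics II. *Studia Logica* 33 (1974), 183–194.

[9] R. Routley, V. Plumwood, R. K. Meyer and R. T. Brady. *Relevant Logics and Their Rivals*, vol. 1. Ridgeview, 1982.

[10] I. Sedlár. Non-classical topological evidence logic. arXiv:2606.31888, 2026.

[11] I. Sedlár and P. Vigiani. Relevant reasoners in a classical world. In *Advances in Modal Logic* 14, College Publications, 2022, 697–717. arXiv:2206.03109.

[12] I. Sedlár and P. Vigiani. Relevant reasoning and implicit beliefs. In *Proceedings of WoLLIC 2023*, Springer, 2023.

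[13] I. Sedlár and P. Vigiani. Epistemic logics for relevant reasoners. *Journal of Philosophical Logic* 53 (2024), 1383–1411.

[14] J. K. Slaney. Reduced models for relevant logics without WI. *Notre Dame Journal of Formal Logic* 28 (1987), 395–407.

[15] S. Standefer. Varieties of relevant S5. *Logic and Logical Philosophy* 32 (2023), 53–80.

[16] A. Urquhart. The undecidability of entailment and relevant implication. *Journal of Symbolic Logic* 49 (1984), 1059–1073.
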